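# Iterated-Logarithm Bounds for High-Confidence Integration of Noisy Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries to a zero-order stochastic oracle are needed to estimate the mean of a function over $[-1,1]^d$ within $\epsilon$, with probability $1-\delta$. The noise is only known to be unbiased with variance at most $\sigma^2$. The integrand is a polynomial of degree at most $2n-1$ in each variable, with unrestricted coefficients and fixed $n\ge2$, so Gaussian Quadrature integrates it from $N=n^d$ exact values. For $\epsilon\le\sigma$ and $\delta\le1/8$, we prove that every adaptive randomized method needs at least a constant times

$$\frac{\sigma^2}{\epsilon^2}\log\frac1\delta+N\log\Big(2+\frac{\log(1/\delta)}{d}\Big)$$

queries. We match this bound when $\log(1/\delta)\le\exp(c_0d/\log^2d)$, for a constant $c_0>0$, by querying on an algebraic curve through the Gauss nodes. Methods that query only the Gauss nodes need $\Omega(N\log(1/\delta)/d)$ queries. We also show that, when all but $s$ answers are exact, deterministic exact integration takes $\Theta(N\log(s+2)+s)$ queries.

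## 1 Introduction

The values that enter a quadrature rule often come from simulations or experiments, and then they are noisy. The usual remedy is to repeat each evaluation and average. Adams, Barik and Honorio [1] analyzed this remedy for Gaussian Quadrature, with an oracle that is unbiased and has variance at most $\sigma^2$. For integrands that are cubic in each of $d$ variables, $T$ queries spread over the $2^d$ Gauss nodes give expected error $O(\sigma/\sqrt T)$ per unit volume. They computed the error exactly for Gaussian noise, and they asked when Gaussian Quadrature is minimax optimal and what could replace it.

An expected error says little about how often an estimate fails, so it is natural to ask the same question at a prescribed confidence $1-\delta$. For a single mean, a variance bound is as good as Gaussian noise [4, 12]. For an integral, one wild answer can corrupt the value at a node, and the values at the other Gauss nodes cannot reveal it. The question is how much redundancy protects the integral, and where the extra queries should go.

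To our knowledge, this has not been determined before. Work on noisy integration [3, 13] gives rates for the expected error in fixed dimension. Kunsch and Rudolf [9] find the optimal dependence on $\delta$ for noiseless Sobolev integrands, also in fixed dimension. The general median trick multiplies the cost by $\log(1/\delta)$. Robust polynomial regression [2, 8] recovers the whole integrand, which for cubics takes at least $4^d$ queries. Kuperberg [10] uses error-correcting codes to shorten quadrature rules, rather than to protect them.

The closest idea comes from coded computation [14, 15], where a polynomial is evaluated along a curve through the points of interest. Applied to blocks of Gauss nodes, the code of [15] would also give the upper bounds in our Theorem 3. That work assumes exact arithmetic, and its converse results concern linear encodings of arbitrary inputs. We need a code that is stable under noise, and a converse for arbitrary query points.

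Our results concern the $n$-point rule in each variable, which has $N=n^d$ nodes. First, we show that every method needs $\Omega(N\log(2+\log(1/\delta)/d))$ queries to reach error $\sigma$ on the polynomials that this rule integrates exactly. Next, for $\log(1/\delta)\le\exp(c_0d/\log^2d)$, we show that this many queries already give the error rate of Gaussian noise. The overhead factor of the new method is logarithmic in that of any method confined to the Gauss nodes. Thus, at high confidence, Gaussian Quadrature is not minimax optimal even for cubics. Finally, we determine the cost of exact integration when some answers are wrong or lost.

## 2 Preliminaries

Fix an integer $n\ge2$, and let $d\ge2$. The letters $c,C,c_0,C_0$ denote positive constants that depend only on $n$, as do the constants in $O$, $\Omega$ and $\Theta$. The values of $c$ and $C$ may change from line to line. We write $[k]=\{1,\dots,k\}$ and

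$$I(f)=2^{-d}\int_{[-1,1]^d}f(x)\,dx.$$

Other cubes are handled by rescaling. Let $Q_k$ be the space of real polynomials of degree at most $k$ in each variable, and let

$$\mathcal F_K=\{f\in C^{2n}([-1,1]^d):\ \|\partial_i^{2n}f\|_\infty\le K\text{ for all }i\}.$$

Then $\mathcal F_0=Q_{2n-1}$. The classes considered for Gaussian Quadrature in [1] are those with $n=2$. As in [1], no bound on $f$ itself is assumed.

### 2.1 Confidence and Sample Complexity

An oracle answers a query $x\in[-1,1]^d$ with a fresh independent draw from a distribution with mean $f(x)$ and variance at most $\sigma^2$, where $\sigma>0$. The distribution may depend on $x$ and $f$.

A method makes at most $T$ queries and outputs an estimate $\hat I$. It may be adaptive and randomized, and it knows $\sigma$, $K$, $\epsilon$ and $\delta$. It is *$(\epsilon,\delta)$-accurate* on $\mathcal F_K$ if

$$\mathbf P\big(|\hat I-I(f)|>\epsilon\big)\le\delta\qquad\text{for all }f\in\mathcal F_K.$$

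Let $T^*(\epsilon,\delta,K)$ be the least $T$ for which one method is $(\epsilon,\delta)$-accurate for all oracles. Throughout,

$$0<\delta\le1/8,\qquad\Lambda=\log(1/\delta).$$

### 2.2 Gaussian Quadrature Method

Let $\Gamma\subset(-1,1)$ be the set of $n$ Gauss–Legendre nodes, and put $G=\Gamma^d$ and $N=|G|=n^d$. The product weights $w_v\ge c^d$ sum to one and satisfy

$$I(f)=\sum_{v\in G}w_vf(v)\qquad\text{for all }f\in\mathcal F_0.\tag{1}$$

Let $\ell_v\in Q_{n-1}$ be the product Lagrange polynomial that equals $1$ at $v$ and $0$ on the rest of $G$.

Suppose the noise is Gaussian. Repeating each node in proportion to its weight, and rounding up, is then $(\epsilon,\delta)$-accurate on $\mathcal F_0$ with $N+O(\sigma^2\Lambda/\epsilon^2)$ queries. This is our benchmark.

## 3 Main Results

Our first theorem shows that the benchmark cannot be reached at high confidence under a variance bound alone. A single known noise distribution is enough to prevent it.

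**Theorem 1.** *Let the noise be i.i.d. with density $\varphi(z)=\frac{2}{\pi\sigma}(1+z^2/\sigma^2)^{-2}$, which has mean zero and variance $\sigma^2$. If $\epsilon\le\sigma$ and $\delta\le 1/8$, then every method that is $(\epsilon,\delta)$-accurate on $\mathcal F_0$ has*

$$T\ge cN\log(2+\Lambda/d).$$

*If the method queries only points of $G$, then $T\ge cN(1+\Lambda/d)$.*

Next, we show that the first bound is the only obstruction over a wide range of $\delta$.

**Theorem 2.** *There are constants $c_0$ and $C$ such that the following holds whenever*

$$\log 8\le\Lambda\le\exp(c_0d/\log^2d)\tag{2}$$

*and $T\ge CN\log(2+\Lambda/d)$. For every oracle, with probability at least $1-\delta$:*

*(a) a deterministic nonadaptive method with at most $T$ queries has error at most $C\sigma\sqrt{\Lambda/T}$ on $\mathcal F_0$;*

*(b) a randomized nonadaptive method with at most $T$ queries has error at most $Cd(\sigma+K)\sqrt{\Lambda/T}$ on $\mathcal F_K$.*

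The range (2) is nonempty only for large $d$. Within it, the two theorems determine the sample complexity.

**Corollary 1.** *Assume (2) and $0<\epsilon\le\sigma$. Then*

$$T^*(\epsilon,\delta,0)=\Theta\Big(\frac{\sigma^2\Lambda}{\epsilon^2}+N\log\Big(2+\frac\Lambda d\Big)\Big).$$

*If also $\epsilon\ge(\sigma+K)N^{-1/4}$, then $T^*(\epsilon,\delta,K)=\Theta(N\log(2+\Lambda/d))$.*

Some restriction like (2) is necessary. The next bound shows that the formula in Corollary 1 fails, for example, at $\epsilon=\sigma$ and $\Lambda=N$.

**Proposition 1.** *There is an absolute constant $\rho>1$ such that $T^*(\epsilon,\delta,0)\ge\rho^d\Lambda/12$ for all $\epsilon\le\sigma$ and $\delta\le1/8$.*

The method behind Theorem 2 rests on the following lemma. It gives a real-valued, numerically stable version of a code on an algebraic curve [5].

**Lemma 1.** *Let $b\ge1$, $k\ge2$ and $M=n^b$. There is a list $X_{b,k}$ of $kM$ points in $[-1,1]^b$ with the following properties, for every $f\in Q_{2n-1}$ in $b$ variables.*

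*(a) If $f$ vanishes at more than $2bM$ points of $X_{b,k}$, then $f=0$ on $\Gamma^b$.*

*(b) If $k=9b$ and $|f|\le1$ at all but at most $M/4$ points of $X_{b,k}$, then $|f|\le\exp(Cb\log^2(2b))$ on $\Gamma^b$.*

Finally, we consider answers that are exact unless they are wrong or missing. Here no restriction on the parameters is needed.

**Theorem 3.** *Consider exact computation of $I(f)$ for all $f\in\mathcal F_0$.*

*(a) Suppose that at most $s\ge0$ answers are arbitrary and the others are exact. The least number of queries for a deterministic, possibly adaptive, method is $\Theta(N\log(s+2)+s)$.*

*(b) Suppose that the query points are fixed in advance, and each exact answer is lost independently with probability $1/2$. The least number of queries for which the remaining answers determine $I(f)$ with probability at least $1/2$ is $\Theta(N\log d)$.*

## 4 Proof of Theorem 1: Information-Theoretic Lower Bound

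For any list of $mN$ queries, we construct a polynomial with integral one that is negligible at all but $C^m$ of them. Heavy-tailed noise can hide such a polynomial.

**Lemma 2.** *Let $m\ge1$ be an integer, let $x_1,\dots,x_T\in[-1,1]^d$ with $T\le mN$, and let $L_0\ge C_0d$. There are $L\in[L_0,C^mL_0]$ and $G'\subset G$ with $|G'|\ge N/3$, together with sets $E_v\subset[T]$ and polynomials $p_v\in\mathcal F_0$ for $v\in G'$, such that*

$$I(p_v)=1,\qquad\|p_v\|_\infty\le e^{L/2},\qquad|p_v(x_t)|\le e^{-L/2}\quad(t\notin E_v).$$

*Each $E_v$ has at most $C^m$ elements, and each $t$ lies in at most $C^m$ of the sets $E_v$.*

Sections 4.1–4.4 prove this lemma. The constant $C_0$ is taken large enough for the estimates there.

### 4.1 Separating Shallow and Deep Queries

Put $k=100m$ and $j=2nk$. For $t\in[T]$ and $i\in[d]$, let

$$a_i(t)=\log\frac{2}{\operatorname{dist}(x_{t,i},\Gamma)}\in(0,\infty].$$

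Let $a(t)$ be the $j$-th smallest of these $d$ numbers, with $a(t)=\infty$ if $j>d$.

Consider the $200nm$ levels $L=2^hL_0$ with $0\le h<200nm$. For each $t$, the sum of $a(t)/L$ over the levels $L\ge a(t)$ is at most $2$. By averaging, some level $L$ satisfies

$$\sum_{t\in Y}a(t)\le\frac{LN}{100n},\qquad\text{where }Y=\{t:a(t)\le L\}.\tag{3}$$

Fix this $L$. We call the queries in $Y$ *deep* and the others *shallow*. For each deep $t$, fix a set $J(t)$ of $j$ coordinates with $a_i(t)\le a(t)$.

Let $E_v$ consist of the shallow $t$ with the following property: whenever $a_i(t)>L$, the point of $\Gamma$ nearest to $x_{t,i}$ is $v_i$. A shallow query has fewer than $j$ coordinates with $a_i(t)\le L$, so it lies in at most $n^j$ sets $E_v$. Hence

$$|E_v|\le4mn^j\quad\text{for at least }3N/4\text{ nodes }v.\tag{4}$$

If $t$ is shallow and $t\notin E_v$, then some $x_{t,i}$ is within $2e^{-L}$ of a point of $\Gamma\setminus\{v_i\}$. Therefore

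$$|\ell_v(x_t)|\le C^de^{-L}.\tag{5}$$

So $\ell_v$ already avoids almost all shallow queries. We will multiply it by a polynomial in $Q_n$ that is small at every deep query but not at $v$.

### 4.2 Defining a Random Polynomial

For $0\le i\le d$, let $R_i$ be a centered Gaussian field on the cube with covariance

$$\kappa_i(x,x')=\Big(\sum_{v\in G}\ell_v(x)\ell_v(x')\Big)\prod_{h\le i}\cos(\arctan x_h-\arctan x'_h).$$

Its variance is at most $C^d$ everywhere and equals $1$ on $G$. We have

$$\cos(\arctan x_h-\arctan x_h')=\frac{1+x_hx_h'}{\sqrt{(1+x_h^2)(1+x_h'^2)}}.$$

Thus $\psi\,\kappa_d(\cdot,x')\in Q_n$ for every $x'$, where $\psi(x)=\prod_h\sqrt{1+x_h^2}$.

Let $\Sigma_i$ be the covariance matrix, indexed by $G\sqcup Y$, of the variables

$$R_i(v)\quad(v\in G),\qquad e^LR_i(x_t)+\zeta_t\quad(t\in Y),$$

where the $\zeta_t$ are independent standard Gaussians, independent of $R_i$. Its $G$ block is the identity, and it is positive definite.

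For disjoint index sets $A$ and $B$, write $\Sigma_i[B]$ for the principal submatrix and $\Sigma_i[B|A]$ for the conditional covariance. Put

$$D_i(B)=\log\det\Sigma_i[B],\qquad D_i(B|A)=\log\det\Sigma_i[B|A]=D_i(A\cup B)-D_i(A),$$

with $D_i(\emptyset)=0$. For $A\subset Y$, define

$$\theta_i(A)=D_i(G|A),\qquad g_i(A)=D_i(A)-D_{i-1}(A).$$

Then $-\theta_i(A)/2$ is the mutual information between the observations in $A$ and the values on $G$.

The added noise gives $\Sigma_i[A]\succeq\Sigma_i[A|G]\succeq\mathrm{Id}$. Together with Hadamard's inequality and $L\ge C_0d$, this yields

$$0\le D_i(A)\le3L|A|,\qquad\theta_0(A)=D_0(A|G)-D_0(A)\ge-3L|A|.\tag{6}$$

The next lemma describes the effect of one more degree in coordinate $i$. Up to error terms, it erases a fraction $1/n$ of the information carried by a set $S$ of queries whose $i$-th coordinates are away from $\Gamma$.

**Lemma 3.** *The function $g_i$ is nondecreasing under inclusion. For disjoint $A,S\subset Y$,*

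$$\theta_i(A\cup S)\ge\tfrac1n\theta_{i-1}(A)+\big(1-\tfrac1n\big)\theta_{i-1}(A\cup S)-\big[g_i(A\cup S)-g_i(A)\big]-CN-2\sum_{t\in S}a_i(t).$$

The proof, in Appendix A, is a determinant version of the Horace method [6], which splits interpolation points along a hyperplane.

### 4.3 Upper Bounding the Information in the Deep Queries

**Lemma 4.** $\theta_d(Y)\ge-LN/5$.

*Proof.* Let $\xi_1,\dots,\xi_d$ be independent Bernoulli variables with mean $1/n$. For $t\in Y$, put

$$c_i(t)=\sum_{h\in J(t),\,h>i}\xi_h.$$

Define

$$Z_i^l=\{t\in Y:c_i(t)<l\},\qquad S_i^l=\{t\in Y:\ i\in J(t),\ c_i(t)=l-1\}.$$

These sets depend only on $\xi_{i+1},\dots,\xi_d$. For $l\ge1$ we have $Z_d^l=Y$. Moreover, $Z_{i-1}^l$ equals $Z_i^l\setminus S_i^l$ if $\xi_i=1$, and equals $Z_i^l$ otherwise.

Apply Lemma 3 with $A=Z_i^l\setminus S_i^l$ and $S=S_i^l$, and take expectations:

$$\mathbf E\theta_i(Z_i^l)\ge\mathbf E\theta_{i-1}(Z_{i-1}^l)-\mathbf E\big[g_i(Z_i^l)-g_i(Z_i^l\setminus S_i^l)\big]-CN-2\,\mathbf E\sum_{t\in S_i^l}a_i(t).$$

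We sum this over $i\in[d]$ and $l\in[k]$. Since $Z_i^{l-1}\subset Z_i^l\setminus S_i^l$ and $g_i$ is nondecreasing, the brackets for a fixed $i$ sum to at most $g_i(Y)$. By (6),

$$\sum_ig_i(Y)=D_d(Y)-D_0(Y)\le3L|Y|.$$

For a fixed $i$ the sets $S_i^l$ are disjoint, so the last terms contribute at most $2j\sum_{t\in Y}a(t)$. Hence

$$k\,\theta_d(Y)\ge\sum_{l=1}^k\mathbf E\theta_0(Z_0^l)-3L|Y|-CkdN-2j\sum_{t\in Y}a(t).$$

Each $c_0(t)$ is binomial with mean $2k$. Chebyshev's inequality gives $\mathbf P(t\in Z_0^l)\le2/k$ for $l\le k$. By (6), $\mathbf E\theta_0(Z_0^l)\ge-6L|Y|/k$. Dividing by $k$, and using (3) and $|Y|\le mN$, we obtain

$$-\theta_d(Y)\le\frac{9L|Y|}{k}+CdN+4n\sum_{t\in Y}a(t)\le0.13\,LN+CdN\le\frac{LN}5.\qquad\square$$

### 4.4 Constructing the Hidden Polynomials

Let $V(x)$ be the conditional variance of $R_d(x)$ given the observations indexed by $Y$. Then $V\le C^d$ on the cube, $V\le1$ on $G$, and $V(x_t)\le e^{-2L}$ for $t\in Y$.

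Hadamard's inequality and Lemma 4 give $\sum_{v\in G}\log V(v)\ge-LN/5$. So at least $3N/5$ nodes have $V(v)\ge e^{-L/2}$. Let $G'$ consist of those that also satisfy the bound in (4). Then $|G'|\ge3N/5-N/4\ge N/3$.

For $v\in G'$, let $h_v(x)$ be the conditional covariance of $R_d(x)$ and $R_d(v)$, divided by $V(v)$. It is a linear combination of functions $\kappa_d(\cdot,x')$, so $\psi h_v\in Q_n$. Also $h_v(v)=1$, and the Cauchy–Schwarz inequality gives $|h_v(x)|\le e^{L/4}\sqrt{V(x)}$. Define

$$p_v=\frac{\ell_v\,\psi h_v}{w_v\,\psi(v)}\in Q_{2n-1}.$$

By (1), $I(p_v)=1$. Moreover,

$$|p_v(x)|\le C^de^{L/4}\,|\ell_v(x)|\sqrt{V(x)}.$$

This is at most $C^de^{L/4}\le e^{L/2}$ everywhere. It is at most $C^de^{-3L/4}\le e^{-L/2}$ at the deep queries and, by (5), at the shallow queries outside $E_v$. Since $4mn^j\le C^m$, Lemma 2 follows. $\square$

### 4.5 Lower Bounding the Probability of Failure

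The polynomials above depend on the query points. The next lemma, proved in Appendix A, shows that they can still be used against adaptive and randomized methods.

**Lemma 5.** *Let $\mathcal X\subset[-1,1]^d$ be nonempty and let $B,H<\infty$. Suppose that for all $x_1,\dots,x_T\in\mathcal X$ there is $p\in\mathcal F_0$ with*

$$I(p)=1,\qquad\|p\|_\infty\le B,\qquad\sum_{t=1}^T\log(1+3|p(x_t)|)\le H.$$

*If a method with at most $T$ queries in $\mathcal X$ is $(\sigma,\delta)$-accurate on $\mathcal F_0$ under the noise of Theorem 1, then $\Lambda\le6H$.*

### 4.6 Concluding the Proof of Theorem 1

If $T<N$, then some nonzero $q\in Q_{n-1}$ vanishes at all the queries. The polynomials $p=q^2/I(q^2)$ are uniformly bounded, since $Q_{n-1}$ is finite-dimensional. Lemma 5 applies with $H=0$, which is a contradiction. Hence $T\ge N$.

Put $m=\lceil T/N\rceil\le2T/N$, and apply Lemma 2 with $L_0=C_0d$. For any $v\in G'$,

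$$\sum_t\log(1+3|p_v(x_t)|)\le C^m(L/2+2)+3mNe^{-L/2}\le C^md.$$

Also $\|p_v\|_\infty\le\exp(C^md)$. Lemma 5 gives $2+\Lambda/d\le C^m$, which is the first claim.

If all queries lie in $G$, then some $v$ occurs at most $T/N$ times among them. With $p=\ell_v/w_v$, Lemma 5 gives $\Lambda\le CdT/N$. Together with $T\ge N$, this proves the second claim. $\square$

## 5 Concluding Remarks

Our matching bounds stop at $\Lambda=\exp(c_0d/\log^2d)$, while Proposition 1 shows that the formula fails by $\Lambda=N$. We do not determine the sample complexity in between. Removing the factor $\log^2(2b)$ from Lemma 1(b) would extend Corollary 1 to $\Lambda\le N^c$. For $K>0$ and $\epsilon<(\sigma+K)N^{-1/4}$, we do not claim that Theorem 2(b) is tight. Finally, we have counted only queries, and an efficient decoder for the code in Lemma 1 remains to be found.

## Appendix A: Proof of Lemmas Used in Theorem 1, and of Proposition 1

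### A.1 Proof of Lemma 3

We have $\Sigma_i=\Sigma_{i-1}\circ\Phi$, where $\circ$ is the entrywise product. The matrix $\Phi$ has entries $\cos(\arctan x_i-\arctan x'_i)$, where $x$ and $x'$ are the points attached to the two indices. It is positive semidefinite with unit diagonal.

The conditional covariance $\Sigma[B|A]$ is the largest symmetric matrix $W$ with $\Sigma[A\cup B]\succeq0\oplus W$. Entrywise multiplication by $\Phi$ preserves the semidefinite order. Therefore

$$\Sigma_i[B|A]\succeq\Sigma_{i-1}[B|A]\circ\Phi[B].\tag{7}$$

Oppenheim's inequality [7, Section 7.8] states that entrywise multiplication by a positive semidefinite matrix with unit diagonal does not decrease the determinant of a positive semidefinite matrix. So (7) gives $D_i(B|A)\ge D_{i-1}(B|A)$. This says that $g_i$ is nondecreasing.

Now fix $\gamma\in\Gamma$, and put

$$G_\gamma=\{v\in G:v_i=\gamma\},\qquad B=(G\setminus G_\gamma)\cup S,\qquad W=\Sigma_{i-1}[G\cup S|A].$$

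On $G\cup S$ we can write $\Phi=\alpha\alpha^\top+\beta\beta^\top$, where $\alpha$ and $\beta$ list the sines and cosines of $\arctan x_i-\arctan\gamma$. The vector $\alpha$ vanishes on $G_\gamma$. Hence the $G_\gamma$ block of $W\circ\Phi$ equals $W[G_\gamma]$, and

$$W\circ\Phi\succeq W\circ\alpha\alpha^\top=0\oplus\big(W\circ\alpha\alpha^\top\big)[B].$$

The same maximality property now gives

$$\det(W\circ\Phi)\ge\det W[G_\gamma]\cdot\det W[B]\cdot\prod_{u\in B}\alpha_u^2.$$

Each entry of $\alpha$ has absolute value at least $|x_i-\gamma|/2$. This is at least $c$ on $G\setminus G_\gamma$, and at least $e^{-a_i(t)}$ at $t\in S$. Combining with (7) and the chain rule,

$$\theta_i(A\cup S)+D_i(S|A)\ge D_{i-1}(G_\gamma|A)+D_{i-1}(G\setminus G_\gamma\,|\,A\cup S)+D_{i-1}(S|A)-CN-2\sum_{t\in S}a_i(t).$$

We average over $\gamma$. Subadditivity of entropy and Han's inequality, applied to Gaussian vectors, give

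$$\sum_\gamma D_{i-1}(G_\gamma|A)\ge\theta_{i-1}(A),\qquad\sum_\gamma D_{i-1}(G\setminus G_\gamma\,|\,A\cup S)\ge(n-1)\,\theta_{i-1}(A\cup S).$$

Since $D_i(S|A)-D_{i-1}(S|A)=g_i(A\cup S)-g_i(A)$, the lemma follows. $\square$

### A.2 Proof of Lemma 5

We may assume that the method makes exactly $T$ queries. Draw $f$ from the finite-dimensional space $\mathcal F_0$, with density proportional to $e^{-\lambda\|f\|_\infty}$ for some $\lambda>0$. Fix the internal randomness of the method. The query points and $\hat I$ are then functions of the answers $y=(y_1,\dots,y_T)$, and $(f,y)$ has density proportional to

$$e^{-\lambda\|f\|_\infty}\prod_t\varphi\big(y_t-f(x_t)\big).$$

Fix $y$, and choose $p$ for the resulting query points. The translation $f\mapsto f+3\sigma p$ maps the set $\{f:|I(f)-\hat I|\le\sigma\}$ into its complement. Since $1+(z+u)^2\le(1+z^2)(1+|u|)^2$, it multiplies the density by at least $e^{-3\sigma\lambda B-4H}$.

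Integrate over $f$, then over $y$ and the internal randomness. This gives

$$\delta\ge e^{-3\sigma\lambda B-4H}(1-\delta).$$

Letting $\lambda\to0$, we obtain $\Lambda\le4H+\log2\le4H+\Lambda/3$. $\square$

### A.3 Proof of Proposition 1

Let $\alpha_i,\beta_i$ be independent uniform signs, and put

$$p(x)=\prod_{i=1}^d\Big(1+\tfrac14\alpha_ix_i+\tfrac14\beta_i\big(x_i^2-\tfrac13\big)\Big).$$

Then $p\in\mathcal F_0$, $I(p)=1$ and $0<p\le2^d$. At each $x_i\in[-1,1]$, the $i$-th factor is a nonconstant random variable with mean one. By strict concavity and compactness, its square root has mean at most $1/\rho$ for an absolute constant $\rho>1$.

Since $\log(1+3u)\le2\sqrt u$, for any query points some choice of signs gives $\sum_t\log(1+3p(x_t))\le2T\rho^{-d}$. Lemma 5 completes the proof. $\square$

## Appendix B: Proof of Theorem 2: Sample Complexity Upper Bound

### B.1 Defining the Curve

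Put $P(x)=\prod_{\gamma\in\Gamma}(x-\gamma)$, $\eta=10\cdot2^n$, and $t_i=1+i/b$ for $i\in[b]$. Consider the complex curve

$$(t_i-t)\,P(x_i)=\eta t,\qquad i\in[b].\tag{8}$$

For $t\ne t_i$, the $i$-th equation has $n$ roots. It has a multiple root only when $t=\chi t_i/(\eta+\chi)$ for a critical value $\chi$ of $P$. Since $|\chi|\le2^n$, all such $t$ have $|t|<1/4$. We call these values of $t$, together with $t_1,\dots,t_b$, *singular*.

The zeros of $P$ are simple and lie in $(-1,1)$. So there is $r\in(0,1/400)$, depending only on $n$, such that the roots are analytic on $|t|\le100r$ and lie in $[-1,1]$ when such a $t$ is real. On this disc the curve has $M$ branches $x_v(t)$, indexed by $x_v(0)=v\in\Gamma^b$.

We define $X_{b,k}$ as the list of the points $x_v(\tau)$, where $v\in\Gamma^b$ and $\tau$ runs over $k$ equally spaced points from $-r$ to $r$.

Given $f\in Q_{2n-1}$, put

$$F(t,x)=f(x)\prod_{i=1}^b(t-t_i)^2.$$

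The roots of (8) satisfy $|x_i|\le1+|\eta t/(t_i-t)|^{1/n}$. Hence $F$ is bounded on the curve over bounded sets of $t$, and is $O(|t|^{2b})$ as $t\to\infty$. For $S\subset[b]$, define

$$u_S(t)=\max_{(x_i)_{i\notin S}}\ \operatorname*{avg}_{(x_i)_{i\in S}}\ \log|F(t,x)|,$$

where each $x_i$ ranges over the roots of its equation.

Away from the finitely many singular values, $u_S$ is locally a maximum of subharmonic functions. It is bounded above near those values, so it extends to a subharmonic function on $\mathbb C$. We allow the constant $-\infty$. The maximum principle, applied to $u_S-2b\log|t|$ outside a disc, gives

$$\max_{|t|\le R_2}u_S\le\max_{|t|\le R_1}u_S+2b\log(R_2/R_1)\qquad(0<R_1<R_2).\tag{9}$$

Put $\mu(S)=\max_{|t|\le8}u_S$. This quantity is nonincreasing in $S$.

### B.2 Comparing the Average Branch with the Largest Branch

**Lemma 6.** $\mu([b])\ge\mu(\emptyset)-Cb\log^2(2b)$.

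*Proof.* We may assume that $\mu(\emptyset)$ is finite. Put $\varrho=1/(4b)$ and $\Delta_i=\{|t-t_i|\le\varrho\}$. These discs are disjoint, and $t_i$ is the only singular value in $\Delta_i$.

*Step 1: one branch point.* Let $i\notin S$ and $|z-t_i|=\varrho/2$. Let $\omega_z$ be harmonic measure on $\partial\Delta_i$ seen from $z$, and let $\lambda_i$ be the uniform probability measure on that circle. Put $\vartheta=(1-2^{-1/n})/(1+2^{-1/n})$. We claim that $\omega_z=\vartheta\lambda_i+(1-\vartheta)\nu_z$ for a probability measure $\nu_z$, and that

$$u_S(z)\le\vartheta\int u_{S\cup\{i\}}\,d\lambda_i+(1-\vartheta)\int u_S\,d\nu_z.\tag{10}$$

Write $t=t_i+\zeta^n$. Near $t_i$, the roots of the $i$-th equation are asymptotic to the $n$ values of $(\eta t_i/(t_i-t))^{1/n}$, so a loop around $t_i$ permutes them cyclically. They are therefore the values $X(e^{2\pi\mathrm ih/n}\zeta)$, $h\in[n]$, of one function $X$ that is analytic on $0<|\zeta|\le\varrho^{1/n}$. The roots of the other equations are single-valued and analytic on $\Delta_i$.

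Choose $\zeta_0$ over $z$, and branches for the coordinates outside $S\cup\{i\}$, that attain the maximum defining $u_S(z)$. With these branches and $x_i=X(\zeta)$, let $U(\zeta)$ be the average of $\log|F|$ over the roots indexed by $S$. Since $F$ is bounded, $U$ is subharmonic on the whole $\zeta$-disc. It satisfies

$$U(\zeta_0)=u_S(z),\qquad U(\zeta)\le u_S(t),\qquad\frac1n\sum_{h=1}^nU(e^{2\pi\mathrm ih/n}\zeta)\le u_{S\cup\{i\}}(t).$$

The point $\zeta_0$ has relative radius $2^{-1/n}$, so the Poisson kernel at $\zeta_0$ is at least $\vartheta$. Bound $U(\zeta_0)$ by its Poisson integral, and split the kernel into the constant $\vartheta$ and a nonnegative remainder. Use the third relation on the constant part and the second on the remainder. The map $\zeta\mapsto t$ carries harmonic measure to harmonic measure, so the claim follows.

*Step 2: one round.* Start from any set $S$. By (9), there is $z_0$ with $|z_0|\le1/2$ and $u_S(z_0)\ge\mu(S)-6b$. Run planar Brownian motion from $z_0$ until it reaches $|t|=8$, and update the set as follows.

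Whenever the path hits a point $z$ with $|z-t_i|=\varrho/2$, for some $i$ not in the current set, follow it until it reaches $\partial\Delta_i$. Then add $i$ to the set with probability $\vartheta\,d\lambda_i/d\omega_z$, evaluated at the exit point. Each such passage adds $i$ with overall probability $\vartheta$.

Consider $u_{\text{current set}}(\text{current position})$ at the start and end of each passage, and at the final exit. Its expectation does not decrease between passages, by subharmonicity, or across a passage, by (10). It is bounded above by $\mu(\emptyset)$, and there are almost surely finitely many passages. By Fatou's lemma, the final set $S'$ satisfies

$$\mathbf E\mu(S')\ge\mu(S)-6b.$$

We have $|z_0-t_i|\le5/2$, and the disc of radius $6$ about $t_i$ lies in $|t|\le8$. So the path reaches the circle $|t-t_i|=\varrho/2$ with probability at least $\log(12/5)/\log(48b)$. Thus each $i\notin S$ belongs to $S'$ with probability at least $c/\log(2b)$.

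*Step 3: iteration.* Start from $\emptyset$ and perform $R=\lceil C\log^2(2b)\rceil$ rounds. By a union bound, the resulting set equals $[b]$ with probability at least $1/2$. Since $\mu$ is nonincreasing,

$$\mu(\emptyset)-6bR\le\tfrac12\mu([b])+\tfrac12\mu(\emptyset).\qquad\square$$

### B.3 Proof of Lemma 1

If $\mu(\emptyset)=-\infty$, then $f=0$ on $\Gamma^b$ and both conclusions hold. So assume that $\mu(\emptyset)$ is finite.

Let $\mathcal N(t)$ be the product of $e^{-\mu(\emptyset)}F(t,x)$ over the $M$ solutions $x$ of (8). It is single-valued and analytic away from the singular values, locally bounded, and $O(|t|^{2bM})$. Hence it is a polynomial of degree at most $2bM$. It is nonzero by Lemma 6, since $\log|\mathcal N|=M(u_{[b]}-\mu(\emptyset))$. On $|t|\le100r$ it factors as

$$\mathcal N=\prod_{v\in\Gamma^b}F_v,\qquad F_v(t)=e^{-\mu(\emptyset)}F(t,x_v(t)),\qquad|F_v|\le1.$$

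So the functions $F_v$ have at most $2bM$ zeros in this disc altogether. This proves (a).

For (b), Lemma 6 and (9) give a point $t^*$ with $|t^*|\le r$ and $|\mathcal N(t^*)|\ge e^{-MH}$, where $H=Cb\log^2(2b)$. At least $M/2$ branches therefore have $|F_v(t^*)|\ge e^{-2H}$. At least $M/4$ of these contain no point of $X_{b,k}$ at which $|f|>1$. Fix such a branch $v$.

We use the following case of the minimum modulus theorem [11, Chapter I, Theorem 11]. If $g$ is analytic on $|z|\le2eR$ and $g(0)=1$, then

$$\log|g(z)|\ge-7\log\max_{|z'|\le2eR}|g(z')|$$

for all $|z|\le R$ outside discs whose radii sum to at most $R/5$.

Apply this to $g(z)=F_v(t^*+z)/F_v(t^*)$ with $R=10r$. We obtain a circle about $t^*$, of radius between $3r$ and $10r$, on which $|F_v|\ge e^{-16H}$. This circle encloses $[-r,r]$.

At the $k$ sample values of $t$ we have $|F_v|\le9^be^{-\mu(\emptyset)}$. Let $J$ be the polynomial of degree less than $k$ that interpolates $F_v$ at these values. Lagrange's formula gives

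$$|J(t)|\le(12e)^k\,9^be^{-\mu(\emptyset)}\qquad(|t|\le11r).$$

Suppose that this bound is less than $e^{-16H}$. By Rouché's theorem, $F_v$ has as many zeros inside the circle as $F_v-J$, and so at least $k=9b$. Over $M/4$ branches this gives more than $2bM$ zeros, a contradiction.

Hence $\mu(\emptyset)\le Cb\log^2(2b)$. Finally, $|f(v)|\le|F(0,v)|\le e^{\mu(\emptyset)}$ for every $v\in\Gamma^b$. $\square$

### B.4 Proof of Theorem 2

The method decodes rough values at the Gauss nodes and uses them to clip repeated measurements. Clipping around a preliminary estimate is a standard device in robust mean estimation [12].

Put $\bar\sigma=\sigma+K$ and $s=\lceil8+8\log(4/\delta)/\log N\rceil$. Let $b$ be the least integer with $M=n^b\ge8s$. Then

$$b\le C\log(2+\Lambda/d)\le Cc_0d/\log^2d.$$

Let $A\ge1$ be the bound in Lemma 1(b). If $c_0$ is small enough, then (2) forces $d$ to be large, and

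$$b\le d,\qquad\max\{9bM,\ 3A,\ C^b\}\le N^{1/8},\qquad\Lambda\le N^{1/4}.$$

Let $\Pi_i$ denote interpolation in the variable $x_i$ at $2n$ fixed points of $[-1,1]$ that include $\Gamma$. In the supremum norm, $\|\Pi_i\|\le C$ and $\|f-\Pi_if\|\le CK$. Telescoping gives

$$\|f-\Pi_1\cdots\Pi_bf\|_\infty\le C^bK\le N^{1/8}K.$$

*Stage 1: rough values.* For each $z\in\Gamma^{d-b}$, query the block $X_{b,9b}\times\{z\}$. This takes $9bN\le T/3$ queries.

Call an answer an outlier if its noise exceeds $\sigma N^{1/8}$ in absolute value. This has probability at most $N^{-1/4}$. The probability that some block has $s$ or more outliers is at most

$$N\big(9bMN^{-1/4}\big)^s\le N^{1-s/8}\le\delta/4.$$

Otherwise, in each block, the polynomial $(\Pi_1\cdots\Pi_bf)(\cdot,z)$ is within $\bar\sigma N^{1/8}$ of all but at most $s$ answers. The method selects, by a fixed rule, a polynomial $\tilde f(\cdot,z)\in Q_{2n-1}$ with this property, or zero if there is none.

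The two polynomials differ by at most $2\bar\sigma N^{1/8}$ at all but at most $2s\le M/4$ points. By Lemma 1(b),

$$|\tilde f(v)-f(v)|\le(2A+1)\bar\sigma N^{1/8}\le\bar\sigma N^{1/4}\qquad\text{for all }v\in G.\tag{11}$$

*Stage 2: clipped averages.* Query each $v\in G$ afresh $\lceil Tw_v/6\rceil$ times. This takes at most $T/6+N\le T/3$ queries. Put $\tau=\bar\sigma\sqrt{T/\Lambda}$, which is at least $\bar\sigma N^{1/4}$. Clip each answer at $v$ to the interval $[\tilde f(v)-2\tau,\tilde f(v)+2\tau]$. Let $\hat f(v)$ be the average of the clipped answers, and put $\hat I_0=\sum_vw_v\hat f(v)$.

Condition on an outcome of Stage 1 that satisfies (11). Each clipping interval contains $[f(v)-\tau,f(v)+\tau]$. So each clipped answer has bias at most $\sigma^2/\tau$, variance at most $\sigma^2$, and range at most $4\tau$. The answers are independent, and their weights in $\hat I_0$ are at most $6/T$ and sum to one. By Bernstein's inequality, with probability at least $1-\delta/4$,

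$$\Big|\hat I_0-\sum_vw_vf(v)\Big|\le\frac{\sigma^2}\tau+C\sigma\sqrt{\frac\Lambda T}+\frac{C\tau\Lambda}T\le C\bar\sigma\sqrt{\frac\Lambda T}.$$

The query points in both stages are fixed in advance. For $K=0$, identity (1) now proves (a).

*Stage 3: removing the quadrature bias.* Draw $i$ uniformly from $[d]$. Independently draw $x_1,\dots,x_i$ uniformly from $[-1,1]$, and $x_{i+1},\dots,x_d$ from $\Gamma$ with the one-dimensional Gauss weights. Estimate $d\,(f-\Pi_if)(x)$ from $2n+1$ noisy answers, and call the result $Z$.

The uniform mean of $\Pi_if$ in $x_i$ equals the Gauss sum of $f$ in $x_i$. So the sum over $i$ telescopes, and

$$\mathbf EZ=I(f)-\sum_vw_vf(v),\qquad\mathbf EZ^2\le Cd^2\bar\sigma^2.$$

Take $\lfloor T/(6n+3)\rfloor$ independent copies of $Z$. Split them into $\lceil8\log(2/\delta)\rceil$ equal groups, discarding any remainder, and take the median of the group means. By Chebyshev's and Hoeffding's inequalities, it is within $Cd\bar\sigma\sqrt{\Lambda/T}$ of $\mathbf EZ$ with probability at least $1-\delta/2$. Adding it to $\hat I_0$ proves (b). $\square$

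### B.5 Proof of Corollary 1

The upper bounds follow from Theorem 2. For the second one, note that

$$d^2(\sigma+K)^2\Lambda/\epsilon^2\le d^2N^{3/4}\le CN.$$

Theorem 1 gives the lower bound $cN\log(2+\Lambda/d)$ for every $K$, since $\mathcal F_0\subset\mathcal F_K$.

For the remaining term, consider the constant integrands $0$ and $3\epsilon$ under Gaussian noise. The two laws of the answers have KL divergence at most $9T\epsilon^2/(2\sigma^2)$. The Bretagnolle–Huber inequality gives $4\delta\ge\exp(-9T\epsilon^2/(2\sigma^2))$. As $\delta\le1/8$, it follows that $T\ge c\sigma^2\Lambda/\epsilon^2$. $\square$

## Appendix C: Proof of Theorem 3: Wrong and Lost Answers

### C.1 Finding the Lower Bounds

In both parts $T\ge N$, by the polynomial $q^2$ of Section 4.6. Fix a list of $T$ queries and put $m=\lceil T/N\rceil\le2T/N$. Apply Lemma 2 with $L_0\to\infty$, and pass to a subsequence along which $G'$ and the sets $E_v$ do not change.

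For $v\in G'$, the functional $I$ on $\mathcal F_0$ is not a linear combination of the evaluations outside $E_v$. Indeed, any fixed such combination of the values of $p_v$ tends to zero along the subsequence, while $I(p_v)=1$. Hence some $p\in\mathcal F_0$ has $I(p)=1$ and vanishes at every query outside $E_v$.

For (a), take the list of queries that the method makes when every answer is zero. If $|E_v|\le s$, then these answers are consistent with both $f=0$ and $f=p$. So $C^m>s$. Comparing $f=0$ with $f=1$ also gives $T>s$. Together these yield $T\ge c(N\log(s+2)+s)$.

For (b), success requires a surviving answer in every $E_v$, so these sets must be nonempty. Each of them meets at most $C^{2m}$ sets of the family. We can therefore select at least $N/(3C^{2m})$ pairwise disjoint ones. Each is lost entirely with probability at least $2^{-C^m}$, independently of the others. Thus

$$\frac12\le\exp\Big(-\frac{N\,2^{-C^m}}{3C^{2m}}\Big).$$

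This gives $d\le C^m$ for a larger constant $C$, and so $T\ge cN\log d$.

### C.2 Finding the Upper Bounds

Query the blocks $X_{b,k}\times\{z\}$ for all $z\in\Gamma^{d-b}$. This takes $kN$ queries.

For (a), take $b=\min\{d,\lceil\log_n(s+2)\rceil\}$ and $k=2b+\lceil2s/M\rceil+1$. Two polynomials that each fit all but at most $s$ answers agree at more than $2bM$ points of every block. By Lemma 1(a) and (1), they have the same integral. Either $M\ge s$ or $M=N$, so $kN=O(N\log(s+2)+s)$.

For (b), take $b=\lceil\log_nd\rceil$ and $k=8b\lceil\log(2n)\rceil$. By Hoeffding's inequality, a block retains at most $2bM$ answers with probability at most $e^{-kM/8}\le(2n)^{-d}$. So with probability at least $1/2$, every block retains more than $2bM$ answers. Lemma 1(a) and (1) then determine the integral, and $kN=O(N\log d)$. $\square$

## Appendix D: Comparison of Sample Complexity with Repeated Gaussian Quadrature

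The table gives the number of queries for $\mathcal F_0$, with $\epsilon=\sigma$ and $d$ large. Its entries follow from Section 2.2, Corollary 1 and Theorem 1.

| $\log(1/\delta)$ | Gaussian noise | Variance bound, best method | Variance bound, Gauss nodes only |
|---|---|---|---|
| $d$ | $O(N)$ | $\Theta(N)$ | $\Omega(N)$ |
| $d^2$ | $O(N)$ | $\Theta(N\log d)$ | $\Omega(Nd)$ |
| $e^{\sqrt d}$ | $O(N)$ | $\Theta(N\sqrt d)$ | $\Omega(Ne^{\sqrt d}/d)$ |

The last column applies to every way of processing the answers, including medians and trimmed means. The gap between the last two columns can therefore be closed only by querying outside the Gauss nodes.
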